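# On the Dual of a Mixed $H_2/l_1$ Optimisation Problem with Zeros on the Unit Circle

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The discrete-time multi-input multi-output (MIMO) multi-block mixed $H_2/l_1$ control problem is studied when the $l_1$ channels may have zeros of any multiplicity on the unit circle. The constraints are assumed to be strictly feasible, and the fixed parts of the closed-loop maps to have finite second moments, as stable rational maps do. It is proved that an optimal Youla parameter exists in $l_1$ whenever the $H_2$ and $l_1$ channels together have full column rank on the unit circle, although the feasible set may be unbounded. The duality theorem of Wu, Chen and Chu then holds for every sufficiently large value of its parameter $L$, with both extrema attained, and its two truncation schemes converge at the rate $O(1/N)$. If the $H_2$ channel has full column normal rank, the rank condition is also necessary for that theorem to hold for all such data. For a single-input single-output (SISO) problem, the condition says that the two channels have no common zero on the unit circle.

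**Keywords**: Optimal control, mixed $H_2/l_1$ control, duality theory, unit circle zeros.

## I. INTRODUCTION

Under the Youla parameterisation [4], the closed-loop maps obtainable with stabilising controllers are affine functions of a stable parameter $Q$. In mixed $H_2/l_1$ control, the $H_2$-norm of one such map, $T_2-V_2Q$, is minimised over $Q\in l_1$ subject to an $l_1$ bound on another, $T_1-V_1Q$. Voulgaris [9] solved the SISO problem in which the two maps coincide. Wu & Chu [11] obtained converging upper and lower bounds for two different maps, and Salapaka, Khammash & Dahleh [7] did so for square MIMO problems without zero interpolation. Elia & Dahleh [3] derived a dual of the MIMO multi-block problem by means of zero interpolation.

The starting point of this paper is the duality theorem of Wu, Chen & Chu [10], which needs no interpolation. It concerns SISO problems in which every zero of $V_1$ lies in the open unit disk. All feasible parameters then satisfy a bound $\|Q\|_1\le L$, and this number $L$ enters both the dual problem and its finite dimensional approximations. A bound on $\|Q\|_1$ can also be imposed as a regularisation, in the spirit of the scaled-$Q$ method [5]. One must then ask whether any finite bound leaves the optimal value unchanged.

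When $V_1$ has a zero on the unit circle, the feasible set is unbounded in $l_1$, and a minimising sequence may in principle tend to an unstable parameter. Optimal solutions do fail to exist in neighbouring problems. Vidyasagar [8] extended $l_1$ duality to unit circle zeros and showed that an $l_1$ optimal controller need not exist. For infinite horizon $L^1$ control, Agrachev & Kazandjian [1] proved existence for hyperbolic systems and gave counterexamples with imaginary eigenvalues. The recent discrete-time theory of Oishi, Iwata & Nagahara [6] uses an exponential weight to move such modes off the circle.

This paper shows that the mixed problem behaves differently. For strictly feasible MIMO multi-block problems whose data have finite second moments, an optimal $Q\in l_1$ exists as soon as $V_1$ and $V_2$ together have full column rank on the unit circle. No condition is placed on the multiplicities or on the angles of the zeros. When $V_2$ has full column normal rank, this identifies exactly the pairs $(V_1,V_2)$ for which the theorem of [10] holds with a finite $L$ for all such data. To our knowledge, these results are new even in the SISO case. Convergence rates are also obtained for the approximations of [10], [11].

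Equality of the optimal values for $L=\infty$ is a routine consequence of Fenchel duality, and no novelty is claimed for it. The main work is the proof in Section V that the optimal parameter is summable. It adapts two classical devices from differential equations, namely a linearly growing multiplier, as in virial identities, and the comparison of a solution with its translates. The main result is stated in Section VII.

## II. Notation and mathematical preliminaries

Let $l_q$ denote the real vector sequences on $k\ge0$ with finite $q$-norm, the norm being taken over all times and components. They are identified with power series in $\lambda$ and are extended by zero to $k<0$. The spaces of complex two-sided sequences are written $l_q(Z)$. For a vector, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the sum of the moduli of the entries. The superscripts $H$ and $+$ denote conjugate transpose and pseudo-inverse. Define

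$$\langle x,y\rangle=\sum_k x(k)^Hy(k),\qquad \Delta x(k)=x(k+1)-x(k),\qquad x^\tau(k)=x(k+\tau).$$

The operator $\Gamma_N$ truncates a sequence to $0\le k\le N$.

A rational matrix $P$ without poles on the unit circle has a Laurent expansion $\sum_iP(i)\lambda^i$ there, with exponentially decaying coefficients. It acts boundedly on every $l_q(Z)$ by convolution, and its adjoint is $P^\sim=\sum_iP(i)^H\lambda^{-i}$. The restriction of $P^\sim y$ to $k\ge0$ is written $P^Ty$. For $|\zeta|=1$, $P(\zeta)$ denotes the value of $P$ at $\zeta$.

Multiplication by the scalar weights $\chi$ and $\delta$ below is pointwise. If $P$ is a polynomial of degree at most $m$, then

$$|(P(\chi x)-\chi Px)(k)|\le C\sum_{i,l=0}^m|\Delta\chi(k-i)|\,|x(k-l)|, \tag{1}$$

where $C$ depends only on $P$.

The following is the Fenchel–Rockafellar theorem [2, Chapter III]. A star on a function denotes its convex conjugate.

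*Lemma 1:* Let $\Lambda:X\to Y$ be a bounded linear map between Banach spaces, and let $f$ and $g$ be proper lower semicontinuous convex functions on $X$ and $Y$. Suppose that, for some $x_0$, $f(x_0)$ is finite and $g$ is finite and continuous at $\Lambda x_0$. If the infimum below is finite, then

$$\inf_{x\in X}[f(x)+g(\Lambda x)]=\max_{y\in Y^*}[-f^*(-\Lambda^*y)-g^*(y)].$$

A variant of Dirichlet's pigeonhole argument is also needed. Let $\mathcal Z$ be a set of $d$ points on the unit circle. For $j\ge1$, define

$$\varepsilon_j=\min_{2^j\le\tau\le2^{j+1}}\ \max_{\zeta\in\mathcal Z}|\zeta^\tau-1|, \tag{2}$$

where $\tau$ is an integer, and put $\varepsilon_j=0$ if $\mathcal Z$ is empty.

Fix $0<\varepsilon<2$. Suppose that $j_1<\dots<j_t$ have the same parity and that every $\varepsilon_{j_i}>\varepsilon$. Put $\tau_i=3\cdot2^{j_i-1}$, so that $\tau_1+\dots+\tau_{i-1}\le2^{j_i-1}$. The sums of two different subsets of $\{\tau_1,\dots,\tau_t\}$ differ in modulus by an integer in $[2^{j_i},2^{j_i+1}]$, where $i$ is the largest index at which the subsets differ. As $\tau$ runs through these sums, the $2^t$ points $(\zeta^\tau)_{\zeta\in\mathcal Z}$ are therefore more than $\varepsilon$ apart in the maximum norm. Cutting the circle into arcs of length at most $\varepsilon$ gives $2^t\le\lceil2\pi/\varepsilon\rceil^d$.

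Thus at most $2d\log_2\lceil2\pi/\varepsilon\rceil$ indices $j$ satisfy $\varepsilon_j>\varepsilon$. Integrating this count over $0<\varepsilon<2$ proves the following lemma.

*Lemma 2:* For every finite set $\mathcal Z$ on the unit circle, $\sum_j\varepsilon_j<\infty$.

## III. Mixed $H_2/l_1$ optimisation problem

Let $V_1$ and $V_2$ be real polynomial matrices with $n$ columns, and let $T_1\in l_1$ and $T_2\in l_2$. The rows of $V_1$ and $T_1$ are divided into finitely many blocks $V_{1,i}$ and $T_{1,i}$. The problem is

$$\mu=\inf\left\{\|T_2-V_2Q\|_2^2\ \middle|\ Q\in l_1,\ \|T_{1,i}-V_{1,i}Q\|_1\le\gamma_i\ \ \forall i\right\}. \tag{3}$$

The scalar case is the problem of [10]. A MIMO multi-block problem with stable rational factors takes this form once the entries of the Youla parameter are stacked into a vector. A common scalar denominator of the factors is invertible in $l_1$ and can be absorbed into $Q$. A bound on an induced $l_1$-norm gives one block for each output.

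Three conditions are used.

- **(A1)** Some $Q_0\in l_1$ satisfies every constraint of (3) strictly.
- **(A2)** $\sum_kk^2(|T_1(k)|+|T_2(k)|)<\infty$.
- **(A3)** $\ker V_1(\zeta)\cap\ker V_2(\zeta)=\{0\}$ whenever $|\zeta|=1$.

Condition (A1) is assumed throughout, as in [10]. By truncation, $Q_0$ is taken to be a polynomial. Condition (A2) holds for all stable rational data.

For $y=(y_1,y_2)\in l_\infty\times l_2$ and $0\le L\le\infty$, define $\rho(y)=V_1^Ty_1+V_2^Ty_2$ and

$$\varphi_L(y)=-\tfrac14\|y_2\|_2^2-\langle T_1,y_1\rangle-\langle T_2,y_2\rangle-\sum_i\gamma_i\|y_{1,i}\|_\infty-L\|\rho(y)\|_\infty .$$

For $L=\infty$, the last term stands for the constraint $\rho(y)=0$. The dual problem is

$$\upsilon(L)=\sup_y\varphi_L(y). \tag{4}$$

In the scalar case, this is problem (58) of [10] with its two scalar multipliers eliminated.

## IV. Duality and optimality conditions

For $Q\in l_1$, write $\Psi=T_1-V_1Q$ and $\Phi=T_2-V_2Q$. Substituting for $T_1$ and $T_2$ gives

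$$\|\Phi\|_2^2-\varphi_0(y)=\|\Phi+\tfrac12y_2\|_2^2+\sum_i\big(\gamma_i\|y_{1,i}\|_\infty+\langle\Psi_i,y_{1,i}\rangle\big)+\langle Q,\rho(y)\rangle. \tag{5}$$

Hence $\|\Phi\|_2^2\ge\varphi_L(y)$ for every feasible $Q$ with $\|Q\|_1\le L$.

Apply Lemma 1 with $X=l_1$, $Y=l_1\times l_2$ and $\Lambda=(V_1,V_2)$. Take $f=0$ on the ball $\|Q\|_1\le L$ and $f=+\infty$ outside it. Take $g(x_1,x_2)=\|T_2-x_2\|_2^2$ if every $\|T_{1,i}-x_{1,i}\|_1\le\gamma_i$, and $g=+\infty$ otherwise. Then $f^*=L\|\cdot\|_\infty$ and $g^*=-\varphi_0$. For $\|Q_0\|_1\le L\le\infty$, the supremum (4) is therefore attained and equals the value of (3) with the extra constraint $\|Q\|_1\le L$. In particular, $\upsilon(L)\ge\upsilon(\infty)=\mu$ for every $L$.

If (3) has an optimal solution $Q^*$, then (5) gives $\upsilon(L)\le\mu$ for $L\ge\|Q^*\|_1$. Conversely, suppose that $\upsilon(L)=\mu$ for a finite $L$. Since $\upsilon$ is nonincreasing, we may take $L\ge\|Q_0\|_1$. Then (3) has a minimising sequence bounded in $l_1$. A subsequence converges pointwise, and its limit is optimal by Fatou's lemma. This gives the following proposition.

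*Proposition 1:* Under (A1), $\mu=\upsilon(\infty)$ and this supremum is attained. Moreover, $\mu=\upsilon(L)$ for some finite $L$ if and only if (3) has an optimal solution $Q^*$. In that case $\mu=\max_y\varphi_L(y)$ for every $L\ge\|Q^*\|_1$.

Now assume (A2) and (A3). The matrix $\Omega=V_1^\sim V_1+V_2^\sim V_2$ is invertible on the unit circle. With $A=\Omega^{-1}V_1^\sim$ and $B=\Omega^{-1}V_2^\sim$,

$$Q=AV_1Q+BV_2Q,\qquad\forall Q\in l_2. \tag{6}$$

A minimising sequence of (3) is therefore bounded in $l_2$, and a subsequence converges pointwise to some $Q\in l_2$. By Fatou's lemma, the corresponding $\Psi$ and $\Phi$ satisfy $\|\Psi_i\|_1\le\gamma_i$ and $\|\Phi\|_2^2\le\mu$.

Let $y$ maximise $\varphi_\infty$ and put $w_i=\|y_{1,i}\|_\infty$. Along the minimising sequence, the left side of (5) tends to zero and $\rho(y)=0$. The $i$-th term of the sum in (5) dominates each of the nonnegative numbers $w_i|\Psi_i(k)|_1+y_{1,i}(k)^H\Psi_i(k)$. The limit thus satisfies

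$$y_2=-2\Phi,\qquad y_{1,i}(k)^H\Psi_i(k)=-w_i|\Psi_i(k)|_1 .$$

Let $V$ have the blocks $\frac12w_iV_{1,i}$. Let $p$ have the blocks $y_{1,i}/w_i$, taken as zero when $w_i=0$. Put $u=VQ$ and $h=V_2Q$. The last relations and $\rho(y)=0$ give

$$\|p\|_\infty\le1,\qquad p(k)^Hu(k)\ge|u(k)|_1-e_1(k), \tag{7}$$

$$g:=V^\sim p=e_2-V_2^\sim h. \tag{8}$$

Here $e_1(k)=\sum_iw_i|T_{1,i}(k)|_1$. The sequence $e_2$ equals $V_2^TT_2$ for $k\ge0$ and has finitely many nonzero terms with $k<0$. These facts are collected in the following lemma.

*Lemma 3:* Under (A1)–(A3), there exist $Q\in l_2$ with $V_1Q\in l_1$, and $p\in l_\infty$, which satisfy (7) and (8) with $\sum_k(1+k^2)(|e_1(k)|+|e_2(k)|)<\infty$. If $Q\in l_1$, then $Q$ is optimal for (3).

## V. Stability of the optimal parameter

This section proves that the sequence $Q$ of Lemma 3 belongs to $l_1$. By (6),

$$Q=Q'+Q'',\qquad Q'=AV_1Q\in l_1(Z),\qquad Q''=Bh, \tag{9}$$

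so it suffices to show that $h\in l_1$. Note that $u\in l_1$ and $g\in l_2(Z)$. Constants $C$ may depend on the data and on $Q$ and $y$. They do not depend on the horizons, shifts or weights chosen below.

### A. A summation identity

By the Smith normal form, there are real polynomial matrices $E$, $E'$, $F$ and $D=\mathrm{diag}(d_1,\dots,d_n)$, with $F$ unimodular, such that $VF^{-1}=ED$ and $D=E'VF^{-1}$. Some $d_i$ may be identically zero. Replace $Q$ by $FQ$, and multiply $V$, $V_1$ and $V_2$ on the right by $F^{-1}$. This leaves $u$, $h$ and $p$ unchanged. It preserves (A3) and (7)–(9), with $FA$, $FB$ and $(F^{-1})^\sim e_2$ in place of $A$, $B$ and $e_2$. In this section we may therefore assume that

$$V=ED,\qquad D=E'V,\qquad DQ=E'u\in l_1. \tag{10}$$

Let $\mathcal Z$ be the set of unit circle zeros of the nonzero $d_i$. For $\zeta\in\mathcal Z$, put $\nabla_\zeta=1-\bar\zeta\lambda$. Then $\nabla_\zeta=-\bar\zeta\lambda\nabla_\zeta^\sim$ and

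$$\zeta^k(\nabla_\zeta^\sim x)(k)=\zeta^kx(k)-\zeta^{k+1}x(k+1). \tag{11}$$

Call an index $i$ *regular* at $\zeta$ if $d_i(\zeta)\ne0$, *multiple* if $\nabla_\zeta^2$ divides $d_i$, and *simple* otherwise. An index with $d_i=0$ is thus multiple.

Put $z=E^\sim p$, so that $g=D^\sim z$. Define a bounded vector sequence $b_\zeta$ by $b_{\zeta,i}=0$ for regular $i$ and $b_{\zeta,i}=(d_i/\nabla_\zeta)^\sim z_i$ for the other $i$. Then

$$\nabla_\zeta^\sim b_{\zeta,i}=g_i\quad\text{for every simple or multiple } i. \tag{12}$$

Let $R_\zeta$ be the diagonal matrix of the multiplicities $r_{\zeta,i}$ of $\zeta$ in the $d_i$, with entry $0$ when $d_i=0$. Write $\dot P=\lambda\,dP/d\lambda$. Partial fractions give

$$\dot d_i=\kappa_id_i-\sum_{\zeta\in\mathcal Z}r_{\zeta,i}\,d_i/\nabla_\zeta ,$$

where $\kappa_i$ is rational without poles on the circle. Since $\dot V=\dot ED+E\dot D$, it follows that

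$$\dot V^\sim p=D^\sim c-\sum_{\zeta\in\mathcal Z}R_\zeta b_\zeta, \tag{13}$$

where $c=(\dot E+E\,\mathrm{diag}(\kappa_i))^\sim p$ is bounded.

Let $\chi$ be a real weight which is eventually constant and vanishes for $k\le k_0$, where $k_0\ge0$. Put $\delta=\Delta\chi$ and let $\tau\ge0$ be an integer. For fixed $i\ge0$, the quantity $\chi(k+i)-\chi(k)-i\delta(k)$ is a fixed linear combination of shifts of $\Delta\delta$. Therefore

$$V^\sim(\chi p^\tau)=\chi g^\tau+\delta\,\dot V^\sim p^\tau+\text{a remainder of } l_2\text{-norm at most }C\|\Delta\delta\|_2 .$$

Pair this equation with $Q$. The left side becomes $\langle u,\chi p^\tau\rangle$, because the boundary terms in the summation by parts tend to zero with $Q(k)$. On the right side, insert (8) and (13), and move $V_2^\sim$ and $D^\sim$ across the pairing. By (1) and $Q\in l_2$,

$$\|V_2(\chi Q)-\chi h\|_2\le C\|\delta\|_\infty,\qquad\|D(\delta Q)-\delta DQ\|_1\le C\|\Delta\delta\|_2,$$

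and the first of these two sequences vanishes for $k\le k_0$. The result is

$$\langle u,\chi p^\tau\rangle+\langle h,\chi h^\tau\rangle=-\sum_{\zeta\in\mathcal Z}\langle Q,\delta R_\zeta b_\zeta^\tau\rangle+\mathcal E, \tag{14}$$

$$|\mathcal E|\le C\Big(\|\chi e_2^\tau\|_1+\|\delta\|_\infty\Big(\sum_{k\ge k_0}|h(k)|^2\Big)^{1/2}+\|\delta DQ\|_1+\|\Delta\delta\|_2\Big). \tag{15}$$

### B. A first moment estimate

Take $\tau=0$ and $\chi(k)=\min(\max(k,0),N)$, so that $\delta$ is the indicator of $[0,N)$. The aim is to bound the finite number

$$\Sigma_N=1+\sum_k\chi(k)\big(|u(k)|_1+|h(k)|^2\big)$$

independently of $N$. By (7), (14) and (15),

$$\Sigma_N\le C+\sum_\zeta\big|\mathrm{Re}\langle Q,\delta b_\zeta\rangle\big|+\sum_\zeta\big|\langle Q,\delta(R_\zeta-I)b_\zeta\rangle\big|. \tag{16}$$

Consider the first sum, and fix $\zeta$. Write $x\equiv x'$ if $x-x'=f+\nabla_\zeta^\sim f'$ with $f\in l_1(Z)$ and $f'\in l_2(Z)$. This relation is preserved by constant matrices. For a Laurent polynomial matrix $P$, the difference $P-P(\zeta)$ is divisible by $\nabla_\zeta^\sim$, so $PQ\equiv P(\zeta)Q$. In particular, $V_1(\zeta)Q\equiv0$. Hence $Q\equiv\Pi Q$, where $\Pi=I-V_1(\zeta)^+V_1(\zeta)$ is the orthogonal projection onto $\ker V_1(\zeta)$.

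Put $G=V_2(\zeta)^HV_2(\zeta)$. By (A3), $\Pi G\Pi$ is positive definite on the range of $\Pi$. The Hermitian matrix $M=(\Pi G\Pi)^+$ therefore satisfies $MG\Pi=\Pi$. By (8),

$$Mg\equiv-MGQ\equiv-MG\Pi Q\equiv-Q.$$

By (10), the range of $M$ lies in $\ker D(\zeta)$. Being Hermitian, $M$ annihilates the regular coordinates, so (12) gives $Mg=M\nabla_\zeta^\sim b_\zeta$. Consequently

$$Q=-M\nabla_\zeta^\sim b_\zeta+f+\nabla_\zeta^\sim f',\qquad f\in l_1(Z),\ f'\in l_2(Z).$$

The last two terms make bounded contributions to $\langle Q,\delta b_\zeta\rangle$, since $b_\zeta$ is bounded and $\|\nabla_\zeta(\delta b_\zeta)\|_2\le\|g\|_2+C$. For the first term, put $\beta(k)=\zeta^kb_\zeta(k)$. By (11),

$$2\,\mathrm{Re}\langle M\nabla_\zeta^\sim b_\zeta,\delta b_\zeta\rangle=\beta(0)^HM\beta(0)-\beta(N)^HM\beta(N)+\sum_{k=0}^{N-1}\Delta\beta(k)^HM\Delta\beta(k).$$

This is bounded, because $\beta$ is bounded and $|\Delta\beta(k)|\le|g(k)|$. The first sum in (16) is thus at most $C$.

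The second sum involves only the multiple components of $b_\zeta$. Since $\chi(k)\le\chi(l)+|k-l|$, the Cauchy–Schwarz inequality applied to the convolutions in (8) and (9) gives

$$\sum_k\chi(k)\big(|g(k)|^2+|Q''(k)|^2\big)\le C\Sigma_N. \tag{17}$$

Hence $\sigma(k)=\sup_{l\ge k}|g(l)|$ satisfies $\sigma(k)^2\le C\Sigma_N/(1+k)$ for $0\le k\le N$.

For a multiple index $i$, the sequence $a(k)=\zeta^k((d_i/\nabla_\zeta^2)^\sim z_i)(k)$ is bounded, with $|\Delta a|=|b_{\zeta,i}|$ and $|\Delta^2a|=|g_i|$. As in Landau's inequality, expanding $a(k+\ell)-a(k)$ gives

$$|\Delta a(k)|\le2\|a\|_\infty/\ell+\ell\sigma(k)$$

for every integer $\ell\ge1$. Take $\ell=\lceil\sigma(k)^{-1/2}\rceil$, or let $\ell\to\infty$ if $\sigma(k)=0$. Since $\sigma$ is bounded,

$$|b_{\zeta,i}(k)|\le C\sigma(k)^{1/2}\le C\Sigma_N^{1/4}(1+k)^{-1/4},\qquad0\le k\le N. \tag{18}$$

By (9), (17), (18) and the convergence of $\sum(1+k)^{-3/2}$,

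$$\sum_{k=0}^{N-1}|Q(k)|\,|b_{\zeta,i}(k)|\le C+C\Sigma_N^{1/2}\Sigma_N^{1/4}.$$

Thus (16) gives $\Sigma_N\le C\Sigma_N^{3/4}$, and $\Sigma_N$ is bounded. Letting $N\to\infty$ and using (10), (17) and (18) proves the following lemma.

*Lemma 4:* $\sum_kk\,(|u(k)|+|DQ(k)|+|h(k)|^2)<\infty$. As $k\to+\infty$, $Q''(k)=O(k^{-1/2})$, and $b_{\zeta,i}(k)=O(k^{-1/4})$ for every $i$ which is multiple at $\zeta$.

This estimate on $h$ just fails to imply summability. The next two steps close the gap.

### C. Variation of the dual amplitudes

Fix $\zeta\in\mathcal Z$. Write $x\simeq x'$ if $x-x'=f+\nabla_\zeta^\sim f'$, where $f\in l_1(Z)$, $f'$ is bounded, and $f'(k)=O(k^{-1/4})$ as $k\to+\infty$. By (9) and Lemma 4, $PQ\simeq P(\zeta)Q$ for every Laurent polynomial matrix $P$. We show that $g\simeq0$.

If $i$ is regular, then $d_i(\zeta)Q_i\simeq d_iQ_i\simeq0$, so $Q_i\simeq0$. If $i$ is simple, then $x=(d_i/\nabla_\zeta)Q_i$ tends to zero and satisfies $\nabla_\zeta x=d_iQ_i$. Therefore

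$$|x(k)|\le\sum_{l>k}|(d_iQ_i)(l)|,$$

which is summable over $k\ge0$ by Lemma 4. Since $d_i/\nabla_\zeta$ does not vanish at $\zeta$, again $Q_i\simeq0$. Thus $Q\simeq\Theta Q$, where $\Theta$ is the projection onto the multiple coordinates.

Put $W=V_2(\zeta)\Theta$. By (8),

$$g\simeq-V_2(\zeta)^HWQ.$$

On the other hand, $\Theta g=\nabla_\zeta^\sim\Theta b_\zeta\simeq0$ by (12) and Lemma 4. Hence $W^HWQ\simeq0$. Since $W=(W^H)^+W^HW$, it follows that $WQ\simeq0$, and so $g\simeq0$.

By (12), $\nabla_\zeta^\sim(b_\zeta-f')\in l_1(Z)$ for some $f'$ with $f'(k)=O(k^{-1/4})$. In view of (11), this proves the following lemma.

*Lemma 5:* For each $\zeta\in\mathcal Z$, $\zeta^kb_\zeta(k)=v_\zeta(k)+O(k^{-1/4})$, where $\sum_{k\ge0}|\Delta v_\zeta(k)|<\infty$.

### D. Comparison with a translate

Let $N=2^j$ with $j\ge1$. By (2), there is an integer $\tau\in[2N,4N]$ with $|\zeta^\tau-1|\le\varepsilon_{j+1}$ for all $\zeta\in\mathcal Z$. For $N/2\le k<N$, Lemma 5 gives $|b_\zeta(k)-b_\zeta(k+\tau)|\le C\alpha_j$, where

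$$\alpha_j=\varepsilon_{j+1}+2^{-j/4}+\sum_\zeta\sum_{l=N/2}^{5N}|\Delta v_\zeta(l)| .$$

Each $l$ occurs for at most four values of $j$. Hence $\sum_j\alpha_j<\infty$ by Lemmas 2 and 5.

Fix a smooth nondecreasing function $\chi_0$ which equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Take $\chi(k)=\chi_0(k/N)$ and $k_0=N/2$. Then $\delta$ is supported in $[N/2,N)$, $\|\delta\|_\infty\le C/N$ and $\|\Delta\delta\|_2\le CN^{-3/2}$. By Lemmas 3 and 4, the error (15) is $O(N^{-3/2})$ for both of the shifts $0$ and $\tau$.

By (7) and Lemma 3,

$$\langle u,\chi(p-p^\tau)\rangle\ge-\sum_{k\ge N/2}e_1(k)\ge-CN^{-2}.$$

Also, $h(k)^H(h(k)-h^\tau(k))\ge\frac12(|h(k)|^2-|h^\tau(k)|^2)$, so

$$\langle h,\chi(h-h^\tau)\rangle\ge\tfrac12\sum_k\big(\chi(k)-\chi(k-\tau)\big)|h(k)|^2\ge\tfrac12\sum_{N\le k<2N}|h(k)|^2 .$$

Subtract (14) with shift $\tau$ from (14) with shift $0$, and multiply by $N$. This gives

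$$\Big(\sum_{N\le k<2N}|h(k)|\Big)^2\le N\sum_{N\le k<2N}|h(k)|^2\le C\alpha_j\sum_{N/2\le k<N}|Q(k)|+C2^{-j/2}. \tag{19}$$

Put $K=2^{t+1}$ and $Y_t=1+\sum_{k<K}|h(k)|$. The coefficients of $B$ decay exponentially, so $\sum_{k<K}\sum_{l\ge K}\|B(k-l)\|\le C$. As $h$ is bounded, (9) gives $\sum_{k<K}|Q(k)|\le CY_t$.

Take square roots in (19), sum over $1\le j\le t$, and use the Cauchy–Schwarz inequality:

$$Y_t\le C+C\Big(\sum_j\alpha_j\Big)^{1/2}Y_t^{1/2}.$$

Thus $Y_t$ is bounded, so $h\in l_1$ and $Q\in l_1$. Since $F^{-1}$ is a polynomial, the same holds in the original coordinates. With Lemma 3, this proves the following proposition.

*Proposition 2:* Under (A1)–(A3), the problem (3) has an optimal solution $Q^*\in l_1$.

### E. Sharpness

No rate of decay can be added to Proposition 2. To see this, let $\eta_N>0$ tend to zero, and put

$$m_N(\theta)=\min_{0\le k\le2N}(1+\cos k\theta).$$

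For each $N_0$, consider the set of $\theta\in(0,\pi)$ such that $m_{N+2}(\theta)>32\eta_N$ for some $N\ge N_0$. It is open. It is also dense, since it contains every angle $2\pi a/q$ in $(0,\pi)$ with $a$ an integer and $q$ odd. By Baire's theorem, there is a $\theta$ with $\theta/\pi$ irrational for which the inequality holds for infinitely many $N$.

Let $\psi$ be the greatest convex minorant of $1+\frac14\cos k\theta$ on $k\ge0$, as in the taut string construction. It decreases to $3/4$. It equals $1+\frac14\cos k\theta$ whenever $\Delta^2\psi(k-1)>0$, since otherwise $\psi(k)$ could be raised. Comparison with the convex minorant $\frac34+\frac14m_N\max(1-k/(2N),0)$ gives $\psi(N)-\frac34\ge m_N/8$.

Put $x=\Delta\psi$, which is summable and increases to zero. Define $S=1-2\lambda\cos\theta+\lambda^2$ and

$$Q(k)=\sum_{l\ge1}\frac{\sin l\theta}{\sin\theta}\,x(k+1+l),\qquad k\ge0.$$

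Abel summation gives $|Q(k)|\le C|x(k)|$, so $Q\in l_1$. Direct substitution gives $(SQ)(k)=x(k)$ for $k\ge2$. Consequently

$$\sum_{k\ge N}|Q(k)|\ge\tfrac14\sum_{k\ge N+2}|x(k)|\ge m_{N+2}/32.$$

Take $V_{1,1}=(1-\lambda)S$, $V_{1,2}=1-\lambda$, $V_2=S$ and $T_1=0$. Take $\gamma_1=\|V_{1,1}Q\|_1>0$ and $\gamma_2=1+\|V_{1,2}Q\|_1$. Then (A3) holds, and (A1) holds with $Q_0=0$.

Put $u=V_{1,1}Q$, so that $u(k)=\Delta^2\psi(k-1)\ge0$ for $k\ge3$. Define $p(k)=\mathrm{sgn}\,u(k)$ for $k\le2$ and $p(k)=\psi(k)-\frac14\cos k\theta$ for $k\ge3$. Then $|p(k)|\le1$ and $p(k)u(k)=|u(k)|$ for all $k$.

The sequence $V_{1,1}^Tp+S^TSQ$ vanishes for $k\ge3$. By back substitution it equals $S^TT_2$ for a polynomial $T_2$. With $y_1=(2p,0)$ and $y_2=-2(T_2-SQ)$, we have $\rho(y)=0$ and the right side of (5) vanishes. Hence $Q$ is optimal, which proves the following proposition.

*Proposition 3:* For every positive sequence $\eta_N\to0$, there is a problem (3) with scalar $Q$, two constraints and polynomial data, satisfying (A1)–(A3), whose optimal solution has $\sum_{k\ge N}|Q^*(k)|>\eta_N$ for infinitely many $N$.

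In particular, $Q^*$ need not be rational. Condition (A2) cannot simply be omitted either. For $V_1=1-\lambda$, $V_2=1$, $T_1=0$, $\gamma_1=2$ and $T_2(k)=1/(k+1)$, the truncations of $T_2$ are feasible. Thus $\mu=0$, and this value is not attained in $l_1$.

## VI. Two approximate problems

Assume (A1)–(A3), and fix a finite $L\ge\max(\|Q^*\|_1,\|Q_0\|_1)$. Following [10], [11], let $\mu_{+N}$ be the value of (3) over polynomials $Q$ of degree at most $N$ with $\|Q\|_1\le L$, and define

$$\mu_{-N}=\inf\left\{\|\Gamma_N(T_2-V_2Q)\|_2^2\ \middle|\ \|Q\|_1\le L,\ \|\Gamma_N(T_{1,i}-V_{1,i}Q)\|_1\le\gamma_i\ \ \forall i\right\}.$$

Since $Q^*$ is feasible for the latter problem, $\mu_{-N}\le\mu\le\mu_{+N}$. Let $\chi$ equal $1$ for $k\le N/2$ and $0$ for $k\ge N$, and be linear in between.

For the lower approximation, let $y$ maximise $\varphi_\infty$. As $\chi y$ is supported in $[0,N]$, (5) holds for it with $\Gamma_N\Psi$ and $\Gamma_N\Phi$ in place of $\Psi$ and $\Phi$. Hence $\mu_{-N}\ge\varphi_L(\chi y)$. Since $\rho(y)=0$ and $|\Delta\chi|\le2/N$, we have $\|\rho(\chi y)\|_\infty\le C/N$. By (A2), $\varphi_0(\chi y)\ge\mu-CN^{-2}$. Therefore $\mu-\mu_{-N}\le C/N$.

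For the upper approximation, write, for $l=1,2$,

$$T_l-V_l(\chi Q^*)=\chi(T_l-V_lQ^*)+(1-\chi)T_l+\big(\chi V_lQ^*-V_l(\chi Q^*)\big).$$

By (A2), (1) and $Q^*\in l_1$, the last two terms have $l_1$-norm $o(1/N)$. Thus $\chi Q^*$ exceeds the levels $\gamma_i$ and the cost $\mu$ by at most $o(1/N)$. For large $N$ and a suitable $t_N=o(1/N)$, the polynomial $(1-t_N)\chi Q^*+t_NQ_0$ is feasible, has norm at most $L$, and has cost $\mu+o(1/N)$. This gives the following proposition.

*Proposition 4:* Under (A1)–(A3) and with $L$ as above, $\mu-\mu_{-N}=O(1/N)$ and $\mu_{+N}-\mu=o(1/N)$.

The order $1/N$ of the gap is sharp. Take $V_1=1-\lambda$, $V_2=T_2=1$, $T_1=0$, $\gamma_1=1$ and $L\ge1$. Since $\|V_1Q\|_1\ge2|Q(0)|$, the optimum is $Q^*=1/2$ and $\mu=1/4$. In the lower problem, take $Q(0)=(2N+1)/(4N+1)$, $Q(k)=1/(4N+1)$ for $1\le k\le N$, and zero afterwards. This is feasible with cost $N/(4N+1)$. Hence $\mu-\mu_{-N}\ge1/(16N+4)$.

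## VII. The dual of the mixed $H_2/l_1$ problem

It remains to examine the necessity of (A3). Suppose that $V_2$ has full column normal rank, and that $V_1(\zeta)v=0$ and $V_2(\zeta)v=0$ for some $|\zeta|=1$ and $v\ne0$. Take $v$ real if $\zeta$ is real. Let $S$ be the real minimal polynomial of $\zeta$, scaled to have constant term $1$, and choose a real polynomial vector $f$ with $f(\zeta)=v$. Then $V_1f/S$ and $V_2f/S$ are polynomials. Take

$$T_1=0,\qquad T_2=V_2f/S,\qquad\gamma_i=1+4\|V_1f/S\|_1,$$

so that (A1) and (A2) hold.

For $0<t<1$, put $Q_t=f(\lambda)/S(t\lambda)\in l_1$. The quotient $S(\lambda)/S(t\lambda)$ is a product of at most two factors $(1-\xi\lambda)/(1-t\xi\lambda)$ with $|\xi|=1$. Each factor has $l_1$-norm $2$ and tends to $1$ in $l_2$ as $t\to1$. Thus $Q_t$ is feasible and $V_2Q_t\to T_2$ in $l_2$, so $\mu=0$.

An optimal $Q\in l_1$ would satisfy $V_2(SQ-f)=0$, and hence $SQ=f$. Evaluation at $\zeta$ would give $v=0$. There is therefore no optimal solution, and $\upsilon(L)>\mu$ for every finite $L$ by Proposition 1.

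Two further observations complete the result. By (5), all optimal solutions of (3) have the same $\Phi=-y_2/2$, so there is at most one when $V_2$ has full column normal rank. If $V_1$ alone has full column rank on the circle, then $Q=(V_1^\sim V_1)^{-1}V_1^\sim V_1Q$ bounds the feasible set in $l_1$. An optimal solution then exists by Fatou's lemma, without (A2).

Together with Propositions 1 and 2, these facts give the main result.

*Theorem 1:* Consider the problems (3) and (4) under (A1).

(a) If (A2) and (A3) hold, then (3) has an optimal solution $Q^*\in l_1$, and

$$\mu=\|T_2-V_2Q^*\|_2^2=\max_{y\in l_\infty\times l_2}\varphi_L(y)\qquad\text{for every } \|Q^*\|_1\le L\le\infty. \tag{20}$$

(b) Suppose that $V_2$ has full column normal rank. Then the optimal solution is unique when it exists. If (A3) fails, there are polynomial $T_1,T_2$ and levels $\gamma_i$ satisfying (A1) for which (3) has no optimal solution and $\upsilon(L)>\mu$ for every finite $L$.

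(c) If $V_1$ has full column rank on the unit circle, the conclusion of (a) holds for all $T_1\in l_1$ and $T_2\in l_2$.

Part (c) contains Proposition 5 of [10], whose constant $L$ bounds every feasible parameter. For nonzero scalar $V_1$ and $V_2$, parts (a) and (b) give an exact criterion: every strictly feasible problem with stable rational data satisfies $\mu=\upsilon(L)$ for some finite $L$ if and only if $V_1$ and $V_2$ have no common zero on the unit circle.

## VIII. Conclusions

For strictly feasible problems whose data have finite second moments, unit circle zeros of the $l_1$ channels obstruct neither duality with a finite $L$ nor the existence of an optimal parameter in $l_1$, provided that the joint rank condition (A3) holds. This condition is exact when the $H_2$ channel has full column normal rank. Summability is obtained from the optimality conditions, since the feasible set supplies no bound. The proof does not give a closed formula for an admissible $L$, as [10] does in its more restricted setting. The dual with $L=\infty$ needs no such number, but an explicit estimate would be useful for certifying the finite dimensional lower bounds.
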